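# A short stability proof for ellipsoidal constrained state estimation, under a condition on the measurement gaps

Claude

*Autonomous unpublished manuscript*

**Abstract.** This note gives an elementary proof of a corrected form of the stability theorem for Becis-Aubry's ellipsoidal estimator with sporadic inequality and equality measurements. As printed, the theorem is false, because it allows arbitrarily long gaps between measurements. We add one condition on the transition matrices over these gaps. Together with the original controllability and gain-weighted observability hypotheses, it makes the ellipsoids bounded and the estimation error exponentially input-to-state stable. The added condition is necessary for boundedness whenever no time step carries only equality constraints. The original Lyapunov inequalities are recovered with their time-dependent coefficients, which cannot be made constant in general.

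The proof consists of one lemma for the *time update*, one for the *measurement update*, and two scalar estimates. It uses no Kalman filtering theory.

## 1 INTRODUCTION

An ellipsoidal estimator over-approximates a set at every step, so one must show that these approximations do not accumulate. The minimum-trace rule for sums [DWP01] and the parametrized rule for intersections with strips [FH82] are classical. Gains designed for input-to-state stability (ISS, [JW01]) were proposed in [BABD08] and [SLZ+18]. Becis-Aubry [Bec20] extended this design to zonotopic process noise and to sporadic measurements, including equality constraints, which make the shape matrix singular. A longer version with further size criteria is [Bec22]. Our comparisons and counterexamples concern [Bec20] only.

The main result, Theorem 5.2 of [Bec20], draws two conclusions from sporadic observability and uniform complete controllability. The ellipsoids are bounded, and the error is ISS, with its weighted squared norm as an ISS-Lyapunov function. The argument identifies the estimator with the Kalman filter of an auxiliary stochastic system and quotes two-sided covariance bounds for that filter. It then compares the Gramians of the two systems and passes to the range of the shape matrix. The comparison takes the auxiliary coefficients to be bounded, although they depend on the ellipsoid being bounded.

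Boundedness has been proved more directly for other filters of time-invariant systems. Jesse, Sun and Hwang [JSH22] derive it from a lower Gramian bound, assuming a priori bounds on the weighting parameters. Cong, Wang and Zhou [CWZ22] bound the exact set-membership filter by propagating its last few measurement sets, and our argument is closest to theirs. What makes this idea work for the ellipsoidal filter is that the minimum-trace prediction enlarges an ellipsoid of size $t$ by only $O(\sqrt{t+1})$ beyond its linear image. Observability then gives $t\le C\sqrt{t+1}$. Singular shape matrices need no separate treatment.

The printed theorem cannot be proved verbatim. The scalar examples of §6 show that:

- some condition on the gaps is needed;
- the observability Gramian must carry the estimator's own weights, as it does in the proof in [Bec20];
- the Lyapunov comparison functions must be allowed to depend on time, as they do in that proof.

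We therefore add one hypothesis, (W) below. If no time step carries only equalities, (W) is equivalent to the first conclusion, so it excludes no case in which the printed theorem is true. The second conclusion is proved whenever the first one holds.

Section 2 formulates the problem. Sections 3 and 4 treat the prediction and the correction. Section 5 states the stability theorem, Section 6 gives the examples, and Section 7 concludes. The stability proof is in the Appendix.

**Notations and definitions**

1. $\|\cdot\|$ is the Euclidean or spectral norm, $\mathcal B$ is the Euclidean unit ball and $\oplus$ is the Minkowski sum. $P^\dagger$ and $\mathcal R(P)$ are the pseudo-inverse and the range of $P$.

2. For a symmetric $P\ge0$, let
$$q_P(z):=\sup_{\xi}\,\big(2\xi^Tz-\xi^TP\xi\big).$$
This is the standard variational form of $z^TP^\dagger z$. Diagonalizing $P$ shows that it equals $z^TP^\dagger z$ on $\mathcal R(P)$ and $+\infty$ elsewhere. Directly from the supremum, for $\lambda>0$,
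$$q_{\lambda P}=q_P/\lambda,\qquad q_{APA^T}(Az)\le q_P(z),\qquad q_{P+Q}(y+z)\le q_P(y)+q_Q(z).\tag{1}$$

3. $\mathcal E(c,P):=c+P^{1/2}\mathcal B=\{x: q_P(x-c)\le1\}$ is a possibly degenerate ellipsoid. Its support function is $\xi\mapsto\xi^Tc+\sqrt{\xi^TP\xi}$.

4. $C$ denotes a positive constant, independent of time, whose value may change from line to line.

## 2 PROBLEM FORMULATION

The system is
$$x_{k+1}=A_kx_k+B_k\tau_k+R_k\nu_k,\qquad \|\nu_k\|_\infty\le1,\qquad x_0\in\mathcal E(\hat x_0,\varsigma_0P_0)\subset\mathbb R^n,\tag{2}$$
where $\tau_k$ is known, $P_0>0$ and $\varsigma_0>0$. At each $k\ge1$ the state satisfies finitely many known constraints, possibly none:
$$\underline y_{k,i}\le f_{k,i}^Tx_k\le\bar y_{k,i}.\tag{3}$$
One bound may be infinite, and equal bounds give an *equality constraint*. Let $\bar{\mathcal K}$ be the set of times carrying at least one constraint that is not an equality. Put $\Phi_{k,s}:=A_{k-1}\cdots A_s$ and $\Phi_{s,s}:=I$.

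The estimator, recalled in §§3–4, produces $\mathcal E_k:=\mathcal E(\hat x_k,\varsigma_kP_k)$. We write
$$\tilde x_k:=x_k-\hat x_k,\qquad \mathscr V_k:=q_{P_k}(\tilde x_k),\qquad \tilde{\mathcal E}_k:=\mathcal E(0,\varsigma_kP_k),\qquad t_k:=\sqrt{\varsigma_k\operatorname{tr}P_k}.$$
The longest semi-axis of $\mathcal E_k$ lies between $t_k/\sqrt n$ and $t_k$. With $r_{k,i}$ the columns of $R_k$, put
$$a_k:=\sqrt{\varsigma_k\operatorname{tr}(A_kP_kA_k^T)},\qquad b_k:=\sum_i\|r_{k,i}\|,\qquad \bar R_k:=\sum_i\frac{r_{k,i}r_{k,i}^T}{\|r_{k,i}\|}.$$

**Assumptions 2.1** Throughout the paper:

1. the $r_{k,i}$ are nonzero, and $\|A_k\|\le L$ and $b_k\le L$ for some $L\ge1$;
2. $a_k>0$, and so $\varsigma_k>0$, for all $k$.

The first is assumed in [Bec20]. The second is implicit there, since the recursion divides by $a_k$ and $\varsigma_k$.

**Aims 2.2** For trajectories satisfying (2)–(3), we want

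1. a bound on $t_k$, hence on the axes and the volume of $\mathcal E_k$;
2. Lyapunov inequalities for $\mathscr V_k$, and ISS: a bound on $\|\tilde x_k\|$ by a decaying term in $\|\tilde x_0\|$ plus a term in the size of the noise.

## 3 Time update (prediction stage)

The prediction of [Bec20] keeps $\varsigma_k$ and sets
$$\hat x_{k+1/k}:=A_k\hat x_k+B_k\tau_k,\qquad P_{k+1/k}:=(a_k+b_k)\Big(\frac{A_kP_kA_k^T}{a_k}+\frac{\bar R_k}{\varsigma_k}\Big).\tag{4}$$
Define
$$\mu_k:=\frac{b_k}{a_k+b_k}\in(0,1),\qquad \epsilon_k:=\sqrt{b_k(2a_k+b_k)}.$$

**Lemma 3.1** *For all vectors $z$ and $\nu$,*
$$q_{P_{k+1/k}}(A_kz+R_k\nu)\le(1-\mu_k)\,q_{P_k}(z)+\mu_k\varsigma_k\frac{q_{\bar R_k}(R_k\nu)}{b_k},\qquad \frac{q_{\bar R_k}(R_k\nu)}{b_k}\le\|\nu\|_\infty^2.\tag{5}$$
*Moreover,*
$$\varsigma_k\operatorname{tr}P_{k+1/k}=(a_k+b_k)^2,\qquad \mathcal E(0,\varsigma_kP_{k+1/k})\subset A_k\tilde{\mathcal E}_k\oplus\epsilon_k\mathcal B.\tag{6}$$

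**Proof.** Applying (1) to (4) gives the first inequality in (5). Applying it to the sum defining $\bar R_k$ gives $q_{\bar R_k}(R_k\nu)\le\sum_i\|r_{k,i}\|\nu_i^2$, and hence the second.

The trace formula follows from $\operatorname{tr}\bar R_k=b_k$. Let $Q:=\varsigma_kA_kP_kA_k^T$. Then $D:=\varsigma_kP_{k+1/k}-Q$ is positive semi-definite, with trace $(a_k+b_k)^2-a_k^2=\epsilon_k^2$. Therefore
$$\sqrt{\xi^T(Q+D)\xi}\le\sqrt{\xi^TQ\xi}+\epsilon_k\|\xi\|.$$
This inequality between support functions is the inclusion in (6). ❑

We measure the noise by $w_k:=\big(q_{\bar R_k}(R_k\nu_k)/b_k\big)^{1/2}$. By (5), and because $b_k=\operatorname{tr}\bar R_k\ge1/\|\bar R_k^\dagger\|$,
$$w_k\le\|\nu_k\|_\infty\le1,\qquad w_k\le\|\bar R_k^\dagger\|\,\|R_k\nu_k\|.\tag{7}$$
An estimate in $w_k$ is thus an estimate in the input $\nu_k$. It is also an estimate in $R_k\nu_k$, with a gain that involves $\|\bar R_k^\dagger\|$, as in [Bec20].

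## 4 Measurement update (correction)

Starting from $(c,P,\varsigma)=(\hat x_{k/k-1},P_{k/k-1},\varsigma_{k-1})$, the constraints of time $k$ are processed one at a time. The final triple is $(\hat x_k,P_k,\varsigma_k)$.

For a constraint $\underline y\le f^Tx\le\bar y$, let $\theta:=f^TPf$. If $\theta=0$, the constraint is skipped. Otherwise define $\delta$ and $\gamma$ by
$$[\delta-\gamma,\delta+\gamma]:=[\underline y-f^Tc,\ \bar y-f^Tc]\cap[-\sqrt{\varsigma\theta},\sqrt{\varsigma\theta}].$$
Take $\beta:=1$ if $\gamma=0$, $\beta:=1-\gamma/|\delta|$ if $|\delta|>\gamma>0$, and $\beta:=0$ otherwise. The update of [Bec20] is
$$c^+:=c+\frac{\beta\delta}{\theta}Pf,\qquad P^+:=P-\frac\beta\theta Pff^TP,\qquad \varsigma^+:=\varsigma-\frac{\beta^2\delta^2}{\theta}.\tag{8}$$
Its *weight* is $\omega:=\beta/((1-\beta)\theta)\in[0,\infty]$, with $\omega:=0$ for a skipped constraint. We use the conventions $1/\infty=0$ and $\infty\cdot0=0$.

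The next lemma is the completion of squares of [FH82], arranged to cover singular $P$ and equality constraints together.

**Lemma 4.1** *We have $0\le P^+\le P$ and, for all $z$,*
$$q_{P^+}(z)=q_P(z)+\omega(f^Tz)^2.\tag{9}$$
*If $x\in\mathcal E(c,\varsigma P)$ satisfies the constraint, then*
$$\varsigma^+-q_{P^+}(x-c^+)\ \ge\ \varsigma-q_P(x-c)\ \ge\ 0.\tag{10}$$

**Proof.** We may assume $\theta>0$ and $\beta>0$, since otherwise nothing changes. Then $(1-\beta)|\delta|=\gamma$ and $\theta+1/\omega=\theta/\beta$. Minimizing a quadratic in one variable gives
$$\xi^TP^+\xi=\min_{\lambda\in\mathbb R}\big[(\xi-\lambda f)^TP(\xi-\lambda f)+\lambda^2/\omega\big],$$
so $0\le P^+\le P$. With $\xi':=\xi-\lambda f$, the supremum defining $q_{P^+}(z)$ separates into
$$\sup_{\xi'}\big(2\xi'^Tz-\xi'^TP\xi'\big)+\sup_\lambda\big(2\lambda f^Tz-\lambda^2/\omega\big).$$
This is (9).

Let $e:=x-c$, $e^+:=x-c^+$ and $v:=f^Te^+=f^Te-\beta\delta$. Both $e$ and $e^+$ lie in $\mathcal R(P)$, and $|f^Te-\delta|\le\gamma$. Expanding $e=e^++\beta\delta Pf/\theta$ gives
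$$q_P(e)=q_P(e^+)+2\beta\delta v/\theta+\beta^2\delta^2/\theta.$$
By (8) and (9), the first member of (10) minus the second is $2\beta\delta v/\theta-\omega v^2$. If $\beta=1$, then $v=0$ and this difference vanishes. If $\beta<1$, it equals
$$\omega\big(2(1-\beta)\delta v-v^2\big)=\omega\big(\gamma^2-(f^Te-\delta)^2\big)\ge0.\qquad ❑$$

Let
$$J_k:=\sum_i\omega_{k,i}f_{k,i}f_{k,i}^T,$$
the sum being over the constraints of time $k$ that are not equalities. These weights are finite: for such a constraint, $\gamma=0$ would force $\delta^2=\varsigma\theta$ and $\varsigma^+=0$, against Assumptions 2.1. In the notation of [Bec20], $J_k=\bar F_kV_k^{-1}\bar F_k^T$.

## 5 Algorithm properties and stability analysis

The first theorem needs neither observability nor controllability.

**Theorem 5.1** *Let $u_k:=\mathscr V_k/\varsigma_k$. For every $k$, we have $x_k\in\mathcal E_k$, $\varsigma_{k+1}\le\varsigma_k$, and*
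$$u_{k+1}\le(1-\mu_k)u_k+\mu_kw_k^2,\tag{11}$$
$$t_{k+1}\le a_k+b_k,\qquad\tilde{\mathcal E}_{k+1}\subset A_k\tilde{\mathcal E}_k\oplus\epsilon_k\mathcal B,\tag{12}$$
$$z^TJ_kz\le\varsigma_0\quad\text{for all }z\in\tilde{\mathcal E}_k.\tag{13}$$

**Proof.** Suppose that $u_k\le1$, as is the case for $k=0$. Let $\bar u\le1$ be the right side of (11). By (5), after the prediction the quantity $\varsigma-q_P(x_{k+1}-c)$ is at least $\varsigma_k(1-\bar u)\ge0$. By (10), no correction decreases it. Since $\varsigma_{k+1}\le\varsigma_k$ by (8),
$$\varsigma_{k+1}(1-u_{k+1})\ge\varsigma_k(1-\bar u)\ge\varsigma_{k+1}(1-\bar u).$$
This proves (11) and $x_{k+1}\in\mathcal E_{k+1}$.

Corrections increase neither $P$ nor $\varsigma$, so (6) gives (12). Finally, (9) gives $z^TJ_kz\le q_{P_k}(z)\le\varsigma_k\le\varsigma_0$ on $\tilde{\mathcal E}_k$. ❑

We now recall the two hypotheses of [Bec20, §A.2]. Fix integers $h,\ell\ge1$ and constants $\varrho_1,\varrho_2>0$. Let $[s_k,k]$ be the shortest window ending at $k$ that contains $h$ elements of $\bar{\mathcal K}$, and put $s_k:=0$ if there is none. (The definition in [Bec20] does not fix the left end within a gap; we read it as the shortest window.) The sequence $(s_k)$ is nondecreasing.

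*Sporadic observability* means that
$$\varrho_1I\le\sum_{j=s_k}^k\Phi_{j,s_k}^TJ_j\Phi_{j,s_k}\le\varrho_2I\qquad\text{whenever }s_k\ge1.\tag{O}$$
Through the weights, this is a condition on the run of the estimator. Every element of $\bar{\mathcal K}$ starts a window, except the last $h-1$ when $\bar{\mathcal K}$ is finite. Enlarging $\varrho_2$ in that case, we have $J_j\le\varrho_2I$ for all $j$.

Of *uniform complete controllability*, for which the $A_k$ are invertible, we need only the lower bound
$$\sum_{j=s}^{s+\ell-1}\Phi_{j+1,s}^{-1}R_jR_j^T\Phi_{j+1,s}^{-T}\ge\varrho_1I\qquad\text{for all }s\ge0.\tag{C}$$

The added condition is that, for some $M$,
$$\sum_{i=s_k}^k\|\Phi_{k,i}\|\le M\qquad\text{for all }k.\tag{W}$$
It holds if the gaps between the times in $\bar{\mathcal K}$ are bounded, in the sense that $\sup_k(k-s_k)<\infty$. It also holds, for arbitrary gaps, if the dynamics are uniformly exponentially stable.

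**Theorem 5.2** *Suppose that Assumptions 2.1, (O) and (C) hold.*

1. *If (W) holds, then $T:=\sup_kt_k<\infty$, so the axes and the volume of $\mathcal E_k$ are bounded. Conversely, if no time step carries only equality constraints, then $T<\infty$ implies (W).*

2. *$\mathscr V_k=\tilde x_k^TP_k^\dagger\tilde x_k$ is an ISS-Lyapunov function in the time-dependent sense used in [Bec20, §A.4]:*
$$\frac{\|\tilde x_k\|^2}{\|P_k\|}\le\mathscr V_k\le\|P_k^\dagger\|\,\|\tilde x_k\|^2,\qquad \mathscr V_{k+1}-\mathscr V_k\le-\mu_k\mathscr V_k+\mu_k\varsigma_kw_k^2.\tag{14}$$
*Whenever $T<\infty$, in particular under (W), the error is ISS: there are $C>0$ and $\zeta\in(0,1)$ such that*
$$\|\tilde x_k\|\le C\zeta^k\|\tilde x_0\|+T\max_{j<k}w_j\le C\zeta^k\|\tilde x_0\|+T\max_{j<k}\|\nu_j\|_\infty\qquad(k\ge1).\tag{15}$$

*Under (W), the constants $C$, $\zeta$ and the bound on $T$ depend only on $n,L,M,h,\ell,\varrho_1,\varrho_2,\varsigma_0$ and $P_0$.*

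**Proof.** See Appendix A.1 and A.2 for the direct statements, and A.3 for the converse. ❑

**Remark 5.1** The rate $\mu_k$ in (14) is the one obtained in [Bec20]. The noise term is at most the one obtained there, $\varsigma_k\|\bar R_k^\dagger\|\,\|R_k\nu_k\|^2/(a_k+b_k)$. Because their coefficients depend on $k$, the inequalities (14) do not imply ISS by themselves, so (15) is proved directly. Appendix A.4 gives conditions under which the coefficients can be taken constant.

## 6 EXAMPLES

Take $n=1$, $A_k=B_k=R_k=1$, $\tau_k=0$, $\hat x_0=0$ and $\varsigma_0=P_0=1$, with one constraint, $f=1$, at each time in $\bar{\mathcal K}$. The system is uniformly completely controllable with $\ell=1$. Every prediction gives $\varsigma P\ge1$, hence $P\ge1$. All measurement bounds below lie in $[-1,1]$.

The first two examples use the same strips. Given the predicted triple $(c,P,\varsigma)$, with $e:=x_k-c\ne0$, put $\kappa:=P/(P+2)\in[\frac13,1)$. Take the strip with endpoints $c+\kappa e$ and $x_k$, which lies inside the predicted ellipsoid. Then $\delta=(1+\kappa)e/2$, $\gamma=(1-\kappa)|e|/2$ and $\beta=P/(P+1)$. Consequently
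$$\omega=1,\qquad c^+=c+\kappa e,\qquad\varsigma^+=\varsigma-\kappa^2e^2/P>0.\tag{16}$$
Thus Assumptions 2.1 hold, and (O) holds with $h=1$ and Gramian equal to $1$, wherever the window starts within a gap.

**Example 6.1 (without (W), boundedness and ISS both fail).** Let $\bar{\mathcal K}=\{2,4,8,\dots\}$ and $x_k=1+\operatorname{dist}(k,\bar{\mathcal K}\cup\{0\})$, so that $|\nu_k|\le1$. The state equals $1$ at measurement times, and (16) keeps the center in $[0,1)$. Hence $\tilde x_k$ is unbounded although the noise is bounded. Since $x_k\in\mathcal E_k$, the ellipsoids are unbounded too.

**Example 6.2 (the comparison functions must depend on time).** Let $\bar{\mathcal K}$ be the positive even integers and $x_k=\cos(k\pi/2)$. Now (W) holds. The center stays in $(-1,1)$, and the values $e,e'$ at two consecutive measurement times satisfy $e'=\pm2+(1-\kappa)e$. So $|e|+|e'|\ge2$.

If $\varsigma_k$ had a positive limit, the predicted values of $P$ would be bounded, by Theorem 5.2 and (6). By (16), $\varsigma$ would then drop by a fixed amount infinitely often, which is impossible. Thus $\varsigma_k\to0$. At odd times, $1\in\tilde{\mathcal E}_k$ and $q_{P_k}(1)\le\varsigma_k\to0$. No positive definite function independent of $k$ bounds the Lyapunov function from below.

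**Example 6.3 (the weights cannot be dropped from (O)).** Let $x_k=\frac12$ and $\nu_k=0$, with the strip $[-1,1]$ at every time. Then (W) holds and the unweighted observability Gramian is $1$. But $\delta=\beta=0$ at every step, so $t_k=k+1$ and $\tilde x_k=\frac12$ for all $k$.

## 7 CONCLUSION

The stability of the estimator of [Bec20] follows from the three one-step facts (11)–(13). Weighted observability and the gap condition (W) bound the ellipsoids. Controllability then turns this bound into exponential ISS. The gap condition is missing from the printed theorem, and it is necessary whenever no time step carries only equality constraints.

## A Appendix: Stability analysis

Two observations are used below. First, by (12), every $z_k\in\tilde{\mathcal E}_k$ can be traced back to any time $s\le k$ through points $z_j\in\tilde{\mathcal E}_j$ with $\|z_{j+1}-A_jz_j\|\le\epsilon_j$. These points satisfy
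$$\|z_j-\Phi_{j,s}z_s\|\le\sum_{i=s}^{j-1}\|\Phi_{j,i+1}\|\,\epsilon_i\qquad(s\le j\le k).\tag{17}$$
Second, multiplying (C) by $\Phi_{k,s}$ on the left and by its transpose on the right, and taking norms, gives
$$\|\Phi_{k,s}\|\le\varrho_1^{-1/2}\sum_{j=s}^{s+\ell-1}\|\Phi_{k,j+1}R_j\|\qquad(k\ge s+\ell).\tag{18}$$

### A.1 Boundedness of the ellipsoids

Fix $N$, and put $T_N:=\max_{k\le N}t_k$ and $\epsilon:=L\sqrt{2T_N+1}$. Since $a_j\le Lt_j$ and $b_j\le L$, we have $\epsilon_j\le\epsilon$ for $j\le N$.

Take $k\le N$ and $z_k\in\tilde{\mathcal E}_k$, and trace it back to $s:=s_k$. For $s\le j\le k$ we have $s_j\le s$, so (17) and (W) give
$$\|z_j-\Phi_{j,s}z_s\|\le M\epsilon.$$
If $s=0$, then $\|z_s\|\le t_0$. Otherwise, at most $h$ of the $J_j$ in the window are nonzero, and (O) and (13) give
$$\varrho_1\|z_s\|^2\le\sum_{j=s}^k\|J_j^{1/2}\Phi_{j,s}z_s\|^2\le h\big(\sqrt{\varsigma_0}+\sqrt{\varrho_2}\,M\epsilon\big)^2.$$
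In both cases $\|z_k\|\le M\|z_s\|+M\epsilon\le C\sqrt{T_N+1}$. Maximizing over $z_k$ and $k$ yields
$$T_N\le C\sqrt{T_N+1},$$
with $C$ independent of $N$. Hence $T\le C^2+1$. ❑

### A.2 Input-to-State stability

The two-sided bound in (14) holds because $\tilde x_k\in\mathcal R(P_k)$. The decrease inequality is (11) multiplied by $\varsigma_k$, since $\mathscr V_{k+1}\le\varsigma_ku_{k+1}$.

Now let $T<\infty$, and put $\pi_k:=\prod_{j<k}(1-\mu_j)$ and $g_k:=\pi_kt_k$. Iterating (11) gives $u_k\le\pi_ku_0+(1-\pi_k)\max_{j<k}w_j^2$. Therefore
$$\|\tilde x_k\|^2\le t_k^2u_k\le Tg_ku_0+T^2\max_{j<k}w_j^2.$$
As $u_0\le\|P_0^{-1}\|\,\|\tilde x_0\|^2/\varsigma_0$, it remains to show that $g_k$ decays exponentially. This is immediate if $\inf_kb_k>0$, because $\mu_k\ge b_k/(LT+L)$.

In general we use (C). From $\pi_{j+1}(a_j+b_j)=\pi_ja_j\le Lg_j$, together with (12) and $\epsilon_j\le\sqrt{2\mu_j}\,(a_j+b_j)$, we get
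$$g_{j+1}\le Lg_j,\qquad\pi_{j+1}\epsilon_j\le L\sqrt{2\mu_j}\,g_j.\tag{19}$$
In the next two displays, sums run over $s\le j<s+\ell$. By (17), (18) and $\|R_j\|\le b_j\le\epsilon_j$,
$$t_{s+\ell}\le\sqrt n\Big(T\|\Phi_{s+\ell,s}\|+L^\ell\sum_j\epsilon_j\Big)\le C\sum_j\epsilon_j.$$
Multiply by $\pi_{s+\ell}\le\pi_{j+1}$, and apply (19) and the Cauchy–Schwarz inequality. For a constant $C_1$,
$$g_{s+\ell}\le C_1g_s\Big(\sum_j\mu_j\Big)^{1/2}.\tag{20}$$

For $N\ge1$, let $\bar\mu:=\frac1N\sum_{j<N\ell}\mu_j$. Iterating (20) and using the arithmetic–geometric mean inequality gives $g_{N\ell}\le T(C_1\sqrt{\bar\mu})^N$. We also have $g_{N\ell}\le T\pi_{N\ell}\le Te^{-N\bar\mu}$. Hence
$$g_{N\ell}\le T\zeta_0^N,\qquad\text{where }\zeta_0:=\sup_{\mu\ge0}\min\{C_1\sqrt\mu,\ e^{-\mu}\}<1.$$
The first inequality in (19) covers the intermediate times. This proves (15) with $\zeta=\zeta_0^{1/(2\ell)}$, its last step being (7). ❑

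### A.3 Necessity of the gap condition

Suppose that $T<\infty$ and that no constraint occurs outside $\bar{\mathcal K}$. Write $S(k,s):=\sum_{i=s}^k\|\Phi_{k,i}\|$.

First let $(s,k]$ contain no element of $\bar{\mathcal K}$. By (5), $\tilde{\mathcal E}_k$ contains $\sum_{j=s}^{k-1}\Phi_{k,j+1}R_jv_j$ for all vectors $v_j$ with $\|v_j\|_\infty\le1$. Choosing signs to maximize each of the $n$ coordinates in turn gives $\sum_{j=s}^{k-1}\|\Phi_{k,j+1}R_j\|\le nT$. Bounding the last $\ell$ terms of $S(k,s)$ by $L^\ell$ and the others by (18), we obtain
$$S(k,s)\le\ell L^\ell+\ell nT/\sqrt{\varrho_1}.$$

Cutting $[s_k,k]$ just before each element of $\bar{\mathcal K}\cap(s_k,k]$ produces at most $h$ intervals of this kind. For $s<i\le k$,
$$S(k,s)\le S(k,i)\big(1+L\,S(i-1,s)\big).$$
Applying this at most $h-1$ times bounds $S(k,s_k)$ independently of $k$, which is (W). ❑

### A.4 Time-independent comparison functions

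This complement is not needed for Theorem 5.2. Its hypothesis $\inf_k\mu_k\varsigma_k>0$ follows from the boundedness of the auxiliary noise covariance $W_k$, which is taken for granted in the proof of [Bec20, Proposition A.3].

**Proposition A.1** *Assume (O), (C) and (W). Suppose also that there are no equality constraints, that $\sup_k\|A_k^{-1}\|<\infty$ and that $\inf_k\mu_k\varsigma_k>0$. Then $\|P_k\|$, $\|P_k^\dagger\|$ and $1/\mu_k$ are bounded, so (14) holds with constant coefficients.*

**Proof.** Both $\mu_k$ and $\varsigma_k$ are bounded away from zero, and $\|P_k\|\le T^2/\varsigma_k$.

For $k\ge\ell$, (C) and the bound on the inverses give $\sum_{j=k-\ell}^{k-1}\Phi_{k,j+1}R_jR_j^T\Phi_{k,j+1}^T\ge I/C$. Any unit vector $z_k$ is therefore reached from $z_{k-\ell}=0$ along $z_{j+1}=A_jz_j+R_jv_j$, with $\|v_j\|,\|z_j\|\le C$. By (5) and (9),
$$q_{P_{j+1}}(z_{j+1})\le q_{P_j}(z_j)+\varsigma_0\|v_j\|^2+\varrho_2\|z_{j+1}\|^2.$$
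Summing over the $\ell$ steps gives $q_{P_k}(z_k)\le C$, hence $\|P_k^\dagger\|\le C$. The finitely many $k<\ell$ do not affect boundedness. ❑
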